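# The Worst-Case Order of Exact SDP Relaxations for Binary Polynomial Optimization Problems of Given Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary polynomial optimization problems (POPs) of fixed degree, Lasserre's hierarchy of semidefinite (SDP) relaxations is exact at an order of about half the number of variables. We ask whether half the treewidth is also enough, and show that it is not. For unconstrained binary POPs of treewidth at most $t$ and degree at most $d$, where $2\le d\le t$, the worst-case order needed for exactness is precisely $t$. If all monomials have even degree, it is precisely $2\lfloor t/2\rfloor$. Both values are attained by quadratic problems with $2^{O(t^2)}$ variables, and the second is also attained by unweighted maximum cut problems. We further construct quadratic problems of treewidth at most $t$, with $t^{O(1)}$ variables and coefficients of $O(t^2)$ bits, that require order $t-O(t/\sqrt{\log t})$.

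**Keywords.** Binary polynomial optimization problems, Lasserre's hierarchy, exact SDP relaxation, treewidth, even-degree problems, maximum cut.

**AMS Classification.** 90C22, 90C26, 90C27.

## 1 Introduction

This paper studies the binary polynomial optimization problem (POP)

$$
\text{minimize } f(x)\quad\text{subject to } x\in\{-1,1\}^n, \tag{1}
$$

where $f$ is a multilinear polynomial of degree at most $d$. The sparsity pattern graph of $f$ joins two variables if some monomial contains both. We call its treewidth the *treewidth of $f$*. We write $\rho(f)$ for the smallest order at which Lasserre's hierarchy of semidefinite (SDP) relaxations [7] returns the optimal value of (1).

Lasserre [7] proved $\rho(f)\le n$. For small degree this bound can be halved. Fawzi, Saunderson and Parrilo [2] proved $\rho(f)\le\lceil n/2\rceil$ for quadratic forms, as conjectured by Laurent [8]. Sakaue, Takeda, Kim and Ito [10] obtained $\lceil (n+d-1)/2\rceil$ in general, and $\lceil (n+d-2)/2\rceil$ for even-degree POPs. Kurpisz, Leppänen and Mastrolilli [6] showed that the former bound is tight for odd $n$ and even $d$.

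Sparsity improves the bound in a second way. By the junction tree argument of Wainwright and Jordan [13], order $t+1$ is exact for treewidth $t$. The argument also applies to the sparse relaxation of Waki et al. [14]; see [9] for general tightness results on that relaxation. The concluding remarks of [10] suggest relating the sparse approach to the degree truncation. This leads to a concrete question: *can the two savings be combined, so that order about $(t+d)/2$ is exact for treewidth $t$?* The lower bounds of [6, 8] use complete graphs and are consistent with a positive answer. For quadratic problems, we know of no earlier lower bound beyond $t/2+O(1)$.

We prove that the savings cannot be combined. For $2\le d\le t$, the largest value of $\rho(f)$ over problems of treewidth at most $t$ is exactly $t$, regardless of $d$ (Theorem 3.2). For even-degree POPs it is exactly $2\lfloor t/2\rfloor$ (Theorem 4.1). The upper bounds follow quickly from [10] and hold for the sparse relaxation. The lower bounds are the main contribution, and they hold for the dense relaxation. Hence the two relaxations have the same worst-case order.

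The extremal problems have $2^{O(t^2)}$ variables. We also show that polynomially many variables, with coefficients of $O(t^2)$ bits, suffice to force order $t-O(t/\sqrt{\log t})$ for quadratic problems (Theorem 5.2).

The main idea is to let a long path of variables carry a high-degree function of the other variables. That function is paid at each ascent of the path and refunded at each descent, so the objective stays quadratic. Signed weights on the configurations of the path then show that a low-degree certificate cannot match payments with refunds. These weights are related to the designs for the induction principle of Buss and Pitassi [1]. Our use of them is in the spirit of the approximate Nullstellensatz lower bounds of Göös et al. [3].

### 1.1 Notation and symbols

- $f^*$ and $f_{\max}$ are the minimum and maximum of $f$ on the cube, and $\mathbf 1$ is the all-one vector.
- $x^T:=\prod_{i\in T}x_i$, and $[\mathcal P]$ is the indicator of a statement $\mathcal P$.
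- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.
- We use $\{0,1\}$-valued variables when convenient. This affine change preserves the degree, the sparsity pattern graph and $\rho$.
- A *character* of degree $j$ is a function $(-1)^{\xi_1+\dots+\xi_j}$ of $j$ distinct $\{0,1\}$-valued variables.

### 1.2 An illustrative example

Consider a path with variables $z_0,\dots,z_\ell\in\{0,1\}$. Give its $s$th edge two affine functions $p_s(x),q_s(x)$ whose difference is constant. The *path polynomial*

$$
\begin{aligned}
P(x,z)&:=\sum_{s=1}^{\ell}\big(p_s(x)(1-z_{s-1})z_s-q_s(x)z_{s-1}(1-z_s)\big)\\
&=\sum_{s=1}^{\ell}\big(q_s(x)(z_s-z_{s-1})+(p_s-q_s)(z_s-z_{s-1}z_s)\big)
\end{aligned}\tag{2}
$$

is quadratic. It charges $p_s$ for an ascent and refunds $q_s$ for a descent. The number of ascents minus the number of descents is $z_\ell-z_0$. Hence, for any function $\mu$,

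$$
q_s\le\mu\le p_s\ \text{ for all } s\quad\Longrightarrow\quad P(x,z)\ge\mu(x)(z_\ell-z_0). \tag{3}
$$

Our running example has $x\in\{0,1\}^w$ and $z_0=z_\ell=0$. Its path consists of $m$ consecutive *cells*. Each cell has $w+2$ edges, labeled $1,\dots,w,\beta,\gamma$ in this order:

| label | $p_s$ | $q_s$ |
|---|---|---|
| $i\in\{1,\dots,w\}$ | $x_i$ | $x_i-1$ |
| $\beta$ | $1$ | $0$ |
| $\gamma$ | $x_1+\dots+x_w+1$ | $x_1+\dots+x_w+1-w$ |

We denote this polynomial by $F=F_{w,m}$. Applying (3) with $\mu=x_1\cdots x_w$ gives $F\ge0$. Since $F(x,0)=0$, we have $F^*=0$. The bags $\{x_1,\dots,x_w,z_{s-1},z_s\}$ show that the treewidth is at most $w+1$.

### 1.3 Organization

Section 2 gives the upper bounds and constructs the signed weights. Section 3 proves the lower bound for $F$. Section 4 treats even-degree POPs and the maximum cut problem. Section 5 constructs the problems of polynomial size, and Section 6 concludes.

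## 2 Preliminaries

### 2.1 Exactness and sums of squares

A *certificate* for $f$ is a vector $G$ of polynomials with $f-f^*=\|G\|^2$ on the cube. The uniform distribution is strictly feasible for every relaxation in the hierarchy. By SDP duality, $\rho(f)$ is therefore the smallest degree of a certificate. We use the results of Sakaue et al. in the following form.

**Theorem 2.1** ([10, Theorems 3.2 and 4.3]). *Let $f$ have $n$ variables and degree at most $d$, where $2\le d\le n$. Then $\rho(f)\le\lceil (n+d-1)/2\rceil$. If $d$ is even and $f(-x)=f(x)$, then $\rho(f)\le\lceil (n+d-2)/2\rceil$.*

### 2.2 Upper bounds by variable elimination

Let $f$ have treewidth and degree at most $t$, where $t\ge2$. The variables can be eliminated one at a time, each time making the remaining neighbors of the eliminated variable a clique, so that each has at most $t$ neighbors when it is eliminated.

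Keep a list of functions, initially the terms of $f$. To eliminate $x_j$, let $\varphi_j$ be the sum of the listed functions that involve $x_j$, and replace them by $\psi_j:=\min_{x_j}\varphi_j$. At the end the list sums to $f^*$. Thus

$$
f-f^*=\sum_{j=1}^n(\varphi_j-\psi_j). \tag{4}
$$

Every listed function has at most $t$ variables. Hence each summand of (4) is a nonnegative function of at most $t+1$ variables and has degree at most $t$. If $f$ is even, all these functions are even, so their degrees are at most $2\lfloor t/2\rfloor$. Applying Theorem 2.1 with $t+1$ variables to each summand gives the following.

**Proposition 2.2.** *Let $t\ge2$, and let $f$ have treewidth and degree at most $t$. Then $\rho(f)\le t$. If $f$ is even, then $\rho(f)\le2\lfloor t/2\rfloor$. In both cases, each square can be chosen to involve only one clique of a chordal extension of width at most $t$.*

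The only other possible degree is $t+1$. In that case the indicator of a point of $\{-1,1\}^{t+1}$ needs order $t+1$.

### 2.3 Signed weights on alternating words

Let $Y_m$ be the set of words $y\in\{0,1\}^{2m}$ with

$$
0=y_1\le y_2\ge y_3\le y_4\ge\dots\le y_{2m}=1 .
$$

Put $o_j(y):=y_{2j}-y_{2j-1}$. The number of ascents of $y$ is $N(y):=\sum_jo_j(y)\ge1$.

**Lemma 2.3.** *Let $Q\ge1$ and $R\ge2$ be integers, $m=8^{Q(Q+2R-1)}$ and $\varepsilon=16\cdot8^{-R}$. There is a function $A:Y_m\to\mathbb R$ with $\sum_yA(y)=1$ such that:*

(a) *$\sum_yA(y)o_j(y)g(y)=0$ for all $j$ and all polynomials $g$ of degree less than $Q$;*

(b) *$A$ is nonnegative on the words with $N=1$, and their total weight is at least $1$;*

(c) *$\sum_{y:\,N(y)\ge2}|A(y)|\sqrt{N(y)}\le\varepsilon$.*

*In particular, $\sum_y|A(y)|\le1+2\varepsilon$.*

*Proof.* Put $M_i:=64^{Q+R-i}$, and let $A_0$ be the unit mass on the word $01$. For $i=1,\dots,Q$, write $M=M_i$ and define

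$$
A_i:=\frac1{M-1}\Big(\sum_{l=1}^{M}\mathsf 0^{\,l-1}A_{i-1}\mathsf 1^{\,M-l}-A_{i-1}^{M}\Big).
$$

Here $\mathsf 0$ and $\mathsf 1$ are the unit masses on the two constant strings of the same length as the words of $A_{i-1}$. A product denotes the product measure on concatenated strings. Each $A_i$ has total weight $1$ and is supported on $Y_{M_1\cdots M_i}$. We take $A:=A_Q$, noting that $M_1\cdots M_Q=m$.

For (a), we show by induction that $A_i$ annihilates $o_jg$ for every monomial $g$ with fewer than $i$ variables. This is vacuous for $i=0$. Let $o_j$ belong to the $l$th of the $M$ substrings. Only the $l$th term of the sum and the term $A_{i-1}^M$ can contribute.

- If $g$ involves only the $l$th substring, these two contributions cancel.
- Otherwise, the factor of $g$ in that substring has fewer than $i-1$ variables, and both contributions vanish by induction.

The term $A_{i-1}^M$ is supported on words with $N\ge M$. So the words with $N=1$ have nonnegative weights, of total $\prod_iM_i/(M_i-1)$. This gives (b).

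For (c), let $\alpha_i$ and $e_i$ be the sums of $|A_i|$ and of $|A_i|\sqrt N$ over the words with $N\ge2$. Then $\sum|A_i|\le1+2\alpha_i$. We claim that

$$
\alpha_i\le5/M_i,\qquad e_i\le16/\sqrt{M_i}.
$$

Both quantities vanish for $i=0$. Assume the claim for $i-1$, and put $M=M_i$ and $a=\sum|A_{i-1}|$. Then $a^M\le\exp(10/64)<2$. Hence

$$
\alpha_i\le\frac{M\alpha_{i-1}+a^M}{M-1}\le2\alpha_{i-1}+\frac4M\le\frac5M .
$$

Using $\sqrt{N_1+\dots+N_M}\le\sqrt M+\sum_{l:\,N_l\ge2}\sqrt{N_l}$, we also obtain

$$
e_i\le\frac{Me_{i-1}+\sqrt M\,a^M+Me_{i-1}a^{M-1}}{M-1}\le6e_{i-1}+\frac4{\sqrt M}\le\frac{16}{\sqrt M}.
$$

The case $i=Q$ is (c). ∎

## 3 The worst-case order for binary POPs

Fix $k\ge1$. Let $m=m(k):=8^{2k(2k+3)}$, and let $A$ be given by Lemma 2.3 with $Q=2k$ and $R=2$. Thus $\varepsilon=1/4$ and $\sum|A|\le3/2$. We consider the example $F=F_{w,m}$ of Section 1.2.

### 3.1 Placing the words on the path

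Let $y\in Y_m$, and put $y_{2m+1}:=0$. For $i\in\{1,\dots,w\}$, define a configuration $z^i(y)$ of the path as follows. In cell $j$, it equals $y_{2j-1}$ before the edge $i$, it equals $y_{2j}$ between the edges $i$ and $\beta$, and it equals $y_{2j+1}$ after the edge $\beta$.

Define $\bar z(y)$ like $z^1(y)$, but use the edge $\gamma$ in place of $\beta$ in every cell except the last.

Each of these configurations has $N(y)$ ascents and $N(y)$ descents, and one descent lies in the last cell. The table in Section 1.2 gives

$$
F(x,z^i(y))=N(y)\,x_i,\qquad F(\mathbf 1,\bar z(y))=1,\qquad \bar z(y)=z^1(y)\ \text{ if } N(y)=1. \tag{5}
$$

Every coordinate of these configurations is $0$ or a coordinate of $y$. Every coordinate of $z^1(y)-z^i(y)$ is $0$ or some $o_j(y)$. Changing one coordinate at a time, we find for any polynomial $g$ of degree at most $k$ that

$$
g(z^1(y))-g(z^i(y))=\sum_jo_j(y)g_j(y),\qquad \deg g_j\le k-1. \tag{6}
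$$

### 3.2 The degree of a certificate

We show that a certificate for $F$ cannot have degree less than $w$ in $x$ and degree at most $k$ in $z$. We prove a quantitative form, which is needed in Section 5.

**Proposition 3.1.** *Let $G$ be a certificate for $F_{w,m(k)}$ of degree less than $w$ in $x$. Let $G^\circ$ be any map into the same Euclidean space that has degree at most $k$ in $z$. Then*

$$
\delta:=\max_{x,z}\|G(x,z)-G^\circ(x,z)\|\ \ge\ 2^{-w-4}/\sqrt{F_{\max}}.
$$

*Proof.* Since $F_{\max}\ge1$, we may assume $\delta\le1$. Define

$$
\Phi_i(x):=\sum_yA(y)\,\big\langle G(x,z^i(y)),\,G(\mathbf 1,\bar z(y))\big\rangle,
$$

and define $\Phi_i^\circ$ in the same way from $G^\circ$. By (6) and Lemma 2.3(a), we have $\Phi_i^\circ=\Phi_1^\circ$, because the multipliers of the $o_j$ have degree at most $2k-1$. Replacing $G$ by $G^\circ$ changes each inner product by at most $3\delta\sqrt{F_{\max}}$. Hence

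$$
|\Phi_i(x)-\Phi_1(x)|\le9\delta\sqrt{F_{\max}} .
$$

If $x\ne\mathbf 1$, choose $i$ with $x_i=0$. By (5), $G(x,z^i(y))=0$ for all $y$. So $\Phi_i(x)=0$ and $|\Phi_1(x)|\le9\delta\sqrt{F_{\max}}$.

Now consider $\Phi_1(\mathbf 1)$. By (5), the inner product in it equals $1$ when $N(y)=1$, and its absolute value is always at most $\sqrt{N(y)}$. Lemma 2.3(b) and (c) give $\Phi_1(\mathbf 1)\ge3/4$.

Finally, $\Phi_1$ has degree less than $w$, so $\sum_x(-1)^{x_1+\dots+x_w}\Phi_1(x)=0$. Therefore $3/4\le2^w\cdot9\delta\sqrt{F_{\max}}$, which implies the claim. ∎

Let $t\ge2$, and take $w=k=t-1$. Suppose that $F$ has a multilinear certificate $G$ of degree at most $w$. Since $F(x,0)=0$, we have $G(x,0)=0$. Every monomial of $G$ therefore contains a variable $z_s$, and $G$ has degree less than $w$ in $x$. This contradicts Proposition 3.1 with $G^\circ=G$. Thus $\rho(F)\ge t$. Together with Proposition 2.2, we obtain our first result.

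**Theorem 3.2.** *Let $2\le d\le t$. The maximum of $\rho(f)$ over binary POPs (1) of degree at most $d$ and treewidth at most $t$ equals $t$. It is attained by a quadratic problem with $2^{O(t^2)}$ variables.*

## 4 The worst-case order for even-degree binary POPs

In this section the variables take values $\pm1$. It suffices to construct, for even $t\ge2$, an even quadratic $f$ of treewidth at most $t$ with $\rho(f)\ge t$. The same problem then serves for treewidth $t+1$. Homogenizing $F$ would cost one unit of treewidth, so we use a different arrangement of paths.

### 4.1 Constructing the problem

Let $t$ be even and $x\in\{-1,1\}^{t+1}$. Any set $T=\{a_1,a_1',\dots,a_h,a_h'\}$ of even size has at most $t$ elements, and

$$
1-x^T=\sum_{j=1}^h2\,[x_{a_j}\ne x_{a_j'}]\prod_{i<j}x_{a_i}x_{a_i'} .
$$

The sum of $x^T$ over the $2^t$ even sets is $2^t[x=\pm\mathbf 1]$. Summing the displayed identity over these sets gives

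$$
2^{t-1}[x=\pm\mathbf 1]=2^{t-1}-\sum_{\nu=1}^{J}[x_{a_\nu}\ne x_{a_\nu'}]\,x^{T_\nu}. \tag{7}
$$

Here $J\le t2^t$, and each $T_\nu$ is a set of even size at most $t-2$ that contains neither $a_\nu$ nor $a'_\nu$.

For each term $(a,a',T)$ of (7), introduce a path $z_0=x_a,z_1,\dots,z_\ell=x_{a'}$ with new interior variables. For $\sigma\in\{-1,1\}^T$, put

$$
p_\sigma(x):=-\sigma^T+\sum_{i\in T}(1-\sigma_ix_ax_i),\qquad q_\sigma:=p_\sigma-2t .
$$

If $\sigma=(x_ax_i)_{i\in T}$, we call $\sigma$ *tight* at $x$. In that case $p_\sigma(x)=-x^T$, because $|T|$ is even. Otherwise $p_\sigma(x)\ge1$. Moreover, $-2t-1\le q_\sigma\le-3$. Hence $q_\sigma\le-x^T\le p_\sigma$ for all $\sigma$.

The path has $m$ cells, where $m$ is chosen below. Each cell has one edge for every label $\sigma$, followed by a last edge with some fixed label. Let $P_\nu$ be the path polynomial (2), evaluated at the $\{0,1\}$-valued quantities $(1-x_az_s)/2$. It is quadratic in the products $x_ax_i$ and $x_az_s$, so it is an even quadratic. Define

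$$
f:=2^{t-1}+\sum_{\nu=1}^JP_\nu .
$$

By (3) and (7), $f\ge2^{t-1}[x=\pm\mathbf 1]$. Equality holds if each path is constant or changes just once, at a tight edge. Thus $f^*=0$.

The bags $\{x_i:i\in T\}\cup\{x_a,z_{s-1},z_s\}$ of a path have size at most $t+1$. Attach the last bag of every path to the bag $\{x_1,\dots,x_{t+1}\}$. This gives a tree decomposition of width $t$.

### 4.2 The degree of a certificate

Take $m$ and $A$ from Lemma 2.3 with $Q=t$, choosing $R=O(t)$ so large that

$$
\sqrt{2t+2}\;J\varepsilon(1+2\varepsilon)^{J-1}<2^{-t}. \tag{8}
$$

Then $f$ has $2^{O(t^2)}$ variables.

Given a label $\sigma$, place a word $y\in Y_m$ on a path as in Section 3.1. Its ascents use the edges labeled $\sigma$, and its descents use the last edges of the cells. This time put $y_{2m+1}:=1$, so that there is no final descent. If the vertex $s$ receives the coordinate $y_c$, set

$$
z_s:=(1-y_c)x_a+y_cx_{a'} .
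$$

For labels $\boldsymbol\sigma=(\sigma_\nu)$ and words $\boldsymbol y=(y^\nu)$ on all paths, denote the resulting configuration by $z(x,\boldsymbol\sigma,\boldsymbol y)$.

Suppose that $f$ has a certificate $G$ of degree at most $t-1$. Let $e$ be the unit vector in the direction of $G(\mathbf 1,\mathbf 1)$, and define

$$
H(x):=\sum_{\boldsymbol y}\Big(\prod_\nu A(y^\nu)\Big)\big\langle G(x,z(x,\boldsymbol\sigma,\boldsymbol y)),\,e\big\rangle .
$$

Changing $\sigma_\nu$ changes each $z_s$ by $0$ or $\pm o_j(y^\nu)(x_{a'}-x_a)$. As in (6), Lemma 2.3(a) shows that $H(x)$ does not depend on $\boldsymbol\sigma$. For fixed $\boldsymbol\sigma$ and $\boldsymbol y$, the substitution is linear in $x$, so $\deg H\le t-1$. At $x=\mathbf 1$ all paths are constant, so $H(\mathbf 1)=2^{(t-1)/2}\ge1$.

For $x\ne\pm\mathbf 1$, evaluate $H(x)$ with tight labels. A path with equal end values is constant. On any other path, each ascent after the first costs at most $2t+2$ together with the preceding descent. By (7), the value of $f$ is therefore at most $(2t+2)\sum_\nu(N(y^\nu)-1)$. Hence

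$$
\|G\|\le\sqrt{2t+2}\,\sum_\nu\sqrt{N(y^\nu)-1}.
$$

Lemma 2.3(c) and (8) now give $|H(x)|<2^{-t}$.

The face $x_{t+1}=1$ has $2^t$ points and does not contain $-\mathbf 1$. Since $\deg H<t$, the sum of $x_1\cdots x_tH(x)$ over this face is zero. But the term at $\mathbf 1$ exceeds the sum of the absolute values of all the others. This contradiction proves $\rho(f)\ge t$.

### 4.3 Formulating the problem as a maximum cut problem

Scale $f$ to have integer coefficients. Replace each term $c\,x_ux_v$ by $|c|$ internally disjoint paths from $u$ to $v$, of length $3$ if $c>0$ and of length $2$ if $c<0$. The resulting simple graph has treewidth at most $t$. Its maximum cut problem is the minimization of the sum of $x_ix_j$ over its edges.

On each new path, it is optimal to let the interior signs alternate, starting from $x_u$. This linear substitution turns the new objective into $f$ plus a constant and preserves the minimum. It therefore maps certificates to certificates without increasing their degree. With Proposition 2.2, we obtain the following.

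**Theorem 4.1.** *Let $2\le d\le t$. The maximum of $\rho(f)$ over even-degree binary POPs (1) of degree at most $d$ and treewidth at most $t$ equals $2\lfloor t/2\rfloor$. It is attained by a quadratic problem with $2^{O(t^2)}$ variables, and by an unweighted maximum cut problem.*

For example, order $3$ solves every weighted maximum cut problem on $K_5$, but some graph of the same treewidth $4$ requires order $4$.

## 5 Quadratic problems with polynomially many variables

The path in Proposition 3.1 is short when $k$ is small. We now encode its variables so that a certificate must spend degree about $b$ to read one of them. For large $t$, put

$$
b:=\lceil t/\sqrt{\log t}\,\rceil,\qquad k:=\lceil100t/b\rceil,\qquad w:=t-C_0b,
$$

where $C_0$ is an absolute integer constant fixed below. Then $m(k)=t^{O(1)}$. By (2), the polynomial $F=F_{w,m(k)}$ has the form

$$
F(x,z)=\sum_\nu c_\nu(x)v_\nu(z).
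$$

Here the $c_\nu$ are affine, and the bits $v_\nu$ are the variables $z_s$ and the products $z_{s-1}z_s$. All variables in this section are $\{0,1\}$-valued.

### 5.1 Constructing the problem

We hide a computation by linear secret sharing, as in the private circuits of Ishai, Sahai and Wagner [5].

**Blocks.** Put $B:=2b+3$, $\Lambda:=2^{t^2}$ and $u:=(B(\Lambda-1)-1)/2$. Each bit $v=v_\nu$ receives its own *block* of variables. The block contains the binary digits of $B$ numbers in $\{0,\dots,\Lambda-1\}$. Their sum $S=S_\nu$ is a linear function of the digits, and it is meant to equal $u+v$.

The other variables of the block form *registers*. With $\lambda:=\lceil\log_2(2B+1)\rceil$, a register is a family $(\xi_a)_{a\in\mathbb F_2^\lambda}$ of $O(b)$ variables. Its *content* is $\sum_a\xi_aa\in\mathbb F_2^\lambda$. Every nonzero linear functional of the content is a sum of $2^{\lambda-1}>2b$ variables. Consequently, in a uniformly random register with prescribed content, any $2b$ variables are independent and uniform.

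The registers record the following check of $S+1-v=u+1$.

1. A counter starts at $1-v\in\{0,1\}$.
2. For each binary position, starting with the lowest, add the $B$ digits at that position to the counter one at a time. Check that the last bit of the counter equals the corresponding bit of $u+1$, and delete it.
3. At the end, check that the counter equals $\lfloor(u+1)/\Lambda\rfloor$.

The counter never exceeds $2B<2^\lambda$. Use one register for each successive counter value and one for the carry bits of each addition. The check becomes a system of equations of degree at most $2$ over $\mathbb F_2$. Each equation involves at most three consecutive registers and one digit. For given $v$ and digits, the system is solvable exactly when $S=u+v$, and it then determines all contents.

For each product $z_{s-1}z_s$, add the quadratic equation that relates its bit to the bits $z_{s-1}$ and $z_s$. This equation involves the first registers of three blocks.

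**Grids.** Each equation has the form $\tau_1+\dots+\tau_h=0$ over $\mathbb F_2$, where $h=O(b^2)$ and the $\tau_j$ are monomials of degree at most $2$ in block variables. Give it a grid graph with $b$ rows and $h$ columns, and a new variable on every edge.

Require the edges at the top vertex of column $j$ to sum to $\tau_j$ modulo $2$, and the edges at every other vertex to sum to $0$. Since the grid is connected, these constraints are solvable exactly when the equation holds. Their solutions then form a coset of the cycle space.

**The objective.** Each vertex constraint involves at most five variables. It reads $e_1+\dots+e_i\equiv\xi\xi'\pmod 2$, where $i\le4$ and $\xi,\xi'$ are variables or constants. With three new auxiliary variables $r,r',r''$, give it the standard penalty

$$
(e_1+\dots+e_i+r-2r'-2r'')^2+(\xi\xi'-2\xi r-2\xi'r+3r).
$$

This is a nonnegative integer, and it can be made zero exactly when the constraint holds. Let $\Pi$ be the sum of all penalties, and define

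$$
f:=\sum_\nu c_\nu(x)(S_\nu-u)+K\Pi, \tag{9}
$$

where $K$ is the largest absolute value of the first sum. If $\Pi=0$, then $f=F(x,z)$ for the encoded $z$. Otherwise $f\ge0$ by the choice of $K$. Hence $f^*=0$.

The polynomial $f$ is quadratic and has $n=t^{O(1)}$ variables. Its coefficients are integers of $O(t^2)$ bits, and $f_{\max}\le t^{O(1)}\Lambda$.

To bound the treewidth, process the blocks in the order $z_1,z_2,z_1z_2,z_3,z_2z_3,\dots$. Process the equations in the order of the computation, and sweep each grid column by column. At any time it suffices to keep:

- $x_1,\dots,x_w$;
- the first registers of three blocks, three consecutive registers, and one digit;
- the edges at two grid columns, and the auxiliary variables of one constraint.

This is a path decomposition of width $w+O(b)$. Choose $C_0$ so that the width is at most $t$.

### 5.2 Comparing the two encodings of a bit

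The next lemma is a discrete version of the classical Lipschitz estimate for square roots of positive semidefinite matrix functions; see [12, §5.2].

**Lemma 5.1.** *Let $M(j)$, $j\in\mathbb Z$, be positive semidefinite $D\times D$ matrices with $\|M(j+1)-2M(j)+M(j-1)\|\le\eta^2$ for all $j$, where $\eta>0$. Then $\|M(0)^{1/2}-M(1)^{1/2}\|\le6D\eta$.*

*Proof.* Put $W_j:=M(j)^{1/2}$ and $\theta:=\sqrt2\,\eta$. For a unit vector $g$, let $\phi(j):=g^\top M(j)g$. If $\Delta:=\phi(0)-\phi(1)>0$, then for $j=\lceil\Delta/\eta^2\rceil$ we have

$$
0\le\phi(j)\le\phi(0)-j\Delta+\tfrac12j(j-1)\eta^2\le\phi(0)-\Delta^2/\theta^2 .
$$

The case $\Delta<0$ is symmetric. Thus, for every vector $g$,

$$
|g^\top(M(0)-M(1))g|\le\theta\|g\|\,(\|W_0g\|+\|W_1g\|). \tag{10}
$$

In particular, $\|W_0g\|$ and $\|W_1g\|$ differ by at most $\theta\|g\|$.

Let $e,e'$ be unit eigenvectors of $W_0,W_1$, with eigenvalues $\alpha,\alpha'$. Then $\|W_j(e\pm e')\|\le\alpha+\alpha'+\theta$ for $j=0,1$. Polarizing (10) gives

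$$
|(\alpha^2-\alpha'^2)\langle e,e'\rangle|\le2\theta(\alpha+\alpha'+\theta).
$$

Now $e^\top(W_0-W_1)e'=(\alpha-\alpha')\langle e,e'\rangle$. Its absolute value is at most $4\theta$ if $\alpha+\alpha'\ge\theta$, and at most $\theta$ otherwise. So all entries of $W_0-W_1$ with respect to the two eigenbases are at most $6\eta$ in absolute value. ∎

For $v\in\{0,1\}$, define a distribution $\mathcal D_v$ on a block. Choose the digits uniformly subject to $S=u+v$. Then choose the registers independently and uniformly with the correct contents.

Let $D\le(n+1)^b$ be the number of characters of degree at most $b$ in the block. For such characters $\psi,\psi'$, put

$$
M(j)_{\psi,\psi'}:=\frac{\mathbb E\big(\psi\psi'\,[S=u+j]\big)}{\Pr(S=u)},
$$

where all block variables are uniform and independent. These matrices are positive semidefinite.

The law of $S$ is unimodal and symmetric about $u+\frac12$, so $\Pr(S=u)=\Pr(S=u+1)\ge1/(B\Lambda)$. By the uniformity property of the registers, $M(v)$ is the Gram matrix of these characters in $L^2(\mathcal D_v)$ for $v=0,1$.

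The product $\psi\psi'$ does not involve at least three of the $B$ numbers. The second differences of the law of the sum of three such numbers are the coefficients of

$$
\Lambda^{-3}(1-X^\Lambda)^2(1+X+\dots+X^{\Lambda-1}).
$$

They are at most $2\Lambda^{-3}$ in absolute value. Conditioning on all other variables shows that Lemma 5.1 applies with $\eta^2=2BD/\Lambda^2$.

Sending $\psi$ to the corresponding column of $M(v)^{1/2}$ defines an isometry on the span of these characters in $L^2(\mathcal D_v)$. Extend it to an isometric embedding $U_v$ of all of $L^2(\mathcal D_v)$, using a common larger Euclidean space for $v=0,1$. Then

$$
\|U_0\psi-U_1\psi\|\le t^{O(b)}/\Lambda\qquad\text{whenever }\deg\psi\le b. \tag{11}
$$

### 5.3 Recovering a certificate for $F$

Suppose that $f$ has a certificate $G$ of degree less than $w$. Substitute minimizing values for the auxiliary variables. Each value is a function of at most five other variables, so

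$$
G=\sum_\chi G_\chi(x)\,\chi ,
$$

where $\chi$ ranges over the characters of degree at most $5t$ in the block and edge variables. There are $t^{O(t)}$ of them. Each $G_\chi$ has degree less than $w$ and satisfies $\|G_\chi(x)\|\le\sqrt{f_{\max}}$.

**Removing the edge variables.** We group characters into equivalence classes, as in lower bounds for parity constraints [4]. Call two edge sets of a grid equivalent if their symmetric difference is a cut. Characters of inequivalent sets are orthogonal on each coset of the cycle space.

Choose a smallest representative $E_0$ in each class. If $E$ lies in that class, then $E\triangle E_0$ is the cut of some vertex set $V$ and has at most $2|E|$ edges. Add the constraints at the vertices of $V$. This shows that, on the solutions, the character of $E$ equals that of $E_0$ times $\prod(-1)^{\tau_j}$, where the product is over the top vertices in $V$.

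If $|E|<b/2$, some row contains no edge of the cut. After complementing $V$ if necessary, this row lies outside $V$. Each top vertex in $V$ then has a cut edge in its column. So in this case the product depends on at most $4|E|$ block variables.

Apply this in every grid. On the solutions, $\chi$ becomes $\phi_\chi\,\kappa(\chi)$. Here $\kappa(\chi)$ is a product of representative characters, and $\phi_\chi$ is a fixed $\pm1$-valued function of the block variables.

At most $10t/b$ grids contain $b/2$ or more edges of $\chi$, and their equations involve at most $30t/b$ blocks. Outside these blocks, $\phi_\chi$ depends on at most $20t$ variables. At most $20t/b$ further blocks contain more than $b$ of those variables. Call the blocks of both kinds *heavy* for $\chi$, and the others *light*. There are at most $50t/b$ heavy blocks.

**The new certificate.** Let $U_z:=\bigotimes_\nu U_{v_\nu(z)}$, and let $(e_\kappa)$ be orthonormal vectors indexed by the products of representative characters. Define

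$$
\widetilde G(x,z):=\sum_\chi G_\chi(x)\otimes e_{\kappa(\chi)}\otimes U_z\phi_\chi .
$$

Sample the blocks independently from the distributions $\mathcal D_{v_\nu(z)}$. Then sample independent uniform solutions of the grids. On every such sample, $\|G\|^2=f=F(x,z)$. Given the blocks, the distinct characters $\kappa$ are orthonormal. Since $U_z$ is an isometry, it follows that

$$
\|\widetilde G(x,z)\|^2=\mathbb E\|G\|^2=F(x,z).
$$

Thus $\widetilde G$ is a certificate for $F$ of degree less than $w$ in $x$.

**Approximating the certificate.** Define $G^\circ$ like $\widetilde G$, but in the term of $\chi$ replace $U_{v_\nu(z)}$ by $U_0$ on every light block. Each term then depends on at most $50t/b$ bits $v_\nu$. Hence $G^\circ$ has degree at most $k$ in $z$.

Expand $\phi_\chi$ in the characters of its variables in the light blocks. There are at most $2^{20t}$ terms. Each is a function of the heavy blocks bounded by $1$, times a character of degree at most $b$ in each light block. Characters have norm $1$ under both $\mathcal D_0$ and $\mathcal D_1$. Replacing one tensor factor at a time and using (11), we obtain

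$$
\max_{x,z}\|\widetilde G-G^\circ\|\le t^{O(t)}\cdot\sqrt{f_{\max}}\cdot2^{20t}\cdot n\cdot\frac{t^{O(b)}}{\Lambda}\le2^{-t^2/2+O(t\log t)} .
$$

Since $F_{\max}\le t^{O(1)}$, this contradicts Proposition 3.1 for large $t$. Hence $\rho(f)\ge w$, and we have proved the following.

**Theorem 5.2.** *There is a constant $C$ such that, for all sufficiently large $t$, some quadratic problem (1) has treewidth at most $t$, at most $t^C$ variables, integer coefficients of at most $Ct^2$ bits, and*

$$
\rho(f)\ge t-Ct/\sqrt{\log t}.
$$

## 6 Concluding remarks

We have determined the worst-case order of an exact relaxation for treewidth $t$ and degree bound $2\le d\le t$. It is $t$ for general binary POPs and $2\lfloor t/2\rfloor$ for even-degree ones. In the worst case, the best one can do is to apply the theorem of Sakaue et al. separately on each clique.

These results concern exactness and do not give large gaps. In fact, the halving survives approximately, by the polynomial kernel method used in [11]. Let $\pi\le1/4$ be the fraction of subsets of $\{1,\dots,t+1\}$ of size greater than $\omega$. On $\{-1,1\}^{t+1}$, normalize the matrix with entries $\big(\sum_{|T|\le\omega}x^Ty^T\big)^2$ to be stochastic. Its diagonal is then $1-\pi$, so its inverse differs from the identity by at most $4\pi$ in the $\ell_\infty$ operator norm. Hence $g+4\pi g_{\max}$ is a sum of squares of polynomials of degree at most $\omega$ for every $g\ge0$. By (4), the gap at order $\omega$ is at most $4n\pi(f_{\max}-f^*)$. For the problems of Theorem 5.2, the relative gap at order $\lceil0.9t\rceil$ is therefore positive but exponentially small in $t$.

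Two questions remain open. We do not know whether quadratic problems with polynomially many variables and polynomially bounded integer coefficients can require order $(1-o(1))t$. Nor do we know whether the halving holds with treewidth replaced by treedepth or by the vertex cover number, since our examples rely on long paths.
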